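# Optimal Neighbor Clearance in Triangulated 3D Directed Formations: An Exponential Gap between Continuous and Discontinuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far apart neighboring agents can be kept while a 3D leader-follower formation converges to its desired shape from almost every sufficiently separated initial configuration. The sensing graph is acyclic and triangulated, with three neighbors per ordinary follower, and the desired tetrahedra are nondegenerate. If the motion depends continuously on the initial positions and no agent reacts to a later one, the supremal clearance is exactly $\min_e d_e^*/w_e$. Here $d_e^*$ are the desired edge lengths and $w_e$ are integers computed from the graph. On the best possible graphs with unit desired edges, this value decays like $(1+\sqrt2)^{-h}$, where $h$ is the largest hop distance to the leader. In contrast, we construct a memoryless vision-based law whose clearance is arbitrarily close to the shortest desired edge, at every depth. It is discontinuous only on a closed null set that is never reached from outside, and its gains grow geometrically with the agent index. All clearance statements concern pairs joined by a sensing edge.

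## I. Introduction

Formation control methods are usually classified by what the agents measure [1]. Coordinate-free methods need neither global positions nor aligned frames. Combined with acyclic directed sensing [2], they let a formation be assembled one follower at a time.

Within this architecture, almost global shape convergence has been obtained with orthogonal error variables. Liu and de Queiroz [3] use relative positions. Mehdifar et al. [4] use bipolar coordinates in the plane, so that followers need only bearings and distance ratios. Mirzaeedodangeh, Mehdifar and Dimarogonas [5] extend this to 3D with bispherical coordinates, and require that neighbors never occupy the same point. Physical robots need more: the distance between neighbors must stay above their diameter.

Recent works give sufficient conditions for safe formation motion, through hybrid safety filters [6] or bounds on tracking errors [7]. It is also classical that topology obstructs continuous global navigation [8], [9], and that memoryless discontinuous obstacle avoidance is sensitive to noise near its switching set [10]. Collinear arrangements are known to be critical for the topology of hard-sphere configuration spaces [11]. To our knowledge, the largest clearance compatible with the architecture of [5] has not been determined.

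In this work, we determine it for the graphs of [5] and all nondegenerate desired formations.

1. No continuous hierarchical closed loop has clearance above $c^*=\min_e d_e^*/w_e$, whatever its sensors, memory or speed (Theorem 1).
2. If some agent is $h\ge2$ hops from the leader, then $c^*\le d_{21}^*/(2P_{h+1}-3)$, where $P_h$ are the Pell numbers. The denominator is optimal for every $h$ (Theorem 2).
3. A locally Lipschitz decentralized law attains every clearance below $c^*$. It uses relative positions in general. The sensors of [5] suffice for a class of desired formations that includes all equilateral ones (Theorem 3).
4. A law with the sensors of [5], a discontinuity on a null set, and geometrically growing gains attains every clearance below $\min_e d_e^*$ (Theorem 4). No law can exceed this value.

The law of [5] jumps on a half-plane through each follower's three neighbors. Our results show that such a jump, if made repelling, is worth an exponential factor in clearance. The constructions borrow repulsive potentials from [12], [8], and the use of a reference point inside a star-shaped obstacle from [13].

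## II. Problem Formulation

Consider $n\ge4$ agents with dynamics
$$\dot p_l=u_l,\qquad p_l\in\mathbb R^3.\tag{1}$$
An edge $(l,a)$ of the sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ means that $l$ senses $a$. Let $N_l=\{a:(l,a)\in\mathcal E\}$, $d_{la}=\|p_a-p_l\|$ and $\hat v_{la}=(p_a-p_l)/d_{la}$. Scalars attached to an edge are symmetric in their two indices. A star denotes a value at the desired configuration $p^*$.

**Assumption 1** (as in [5])**.**

(i) $|N_l|=\min\{l-1,3\}$.

(ii) $N_l\subset\{1,\dots,l-1\}$.

(iii) Any two members of $N_l$ are joined by an edge.

**Assumption 2.** For every $l\ge4$, the tetrahedron formed by $l$ and $N_l$ has nonzero volume at $p^*$.

The objective is that all edge lengths, and the signed volumes of these tetrahedra, converge to their desired values. A configuration is *$R$-separated* if all its pairwise distances exceed $R$. A closed loop has **clearance** $c>0$ if, for some $R>0$ and almost every $R$-separated $p(0)$, the motion exists for all time, meets the objective, and satisfies
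$$d_e(t)\ge c\qquad\text{for all }e\in\mathcal E,\ t\ge0.\tag{2}$$
Clearly $c\le\min_e d_e^*$.

A closed loop is **continuous hierarchical** if, for every $R$-separated initial configuration $x$,
$$p_l(t)=\Phi_l(t,x_1,\dots,x_l),\qquad t\ge0,$$
with continuous maps $\Phi_l$. By density, (2) then holds from every $R$-separated $x$.

**Remark 1.** This class contains all locally Lipschitz laws on $\mathcal G$ whose solutions from these configurations exist for all time. It also allows global positioning, clocks, memory, higher-order dynamics and messages from earlier agents, as long as the maps $\Phi_l$ are continuous.

A memoryless law is **vision-based** if it uses the sensors of [5]. Agent 2 measures the relative position of agent 1. Each agent $l\ge3$ measures only the bearings of its neighbors and the ratios of their distances, in an arbitrary right-handed frame. These data determine the vectors $p_a-p_l$, $a\in N_l$, up to a common rotation and a common positive factor. Hence any function of these vectors that commutes with rotations and is unchanged by scaling can be implemented.

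## III. Clearance Weights

### A. A Bound for Every Continuous Law

Define integer *weights* $w_e$ by a backward sweep. Start with all weights equal to 1. For $l=n,n-1,\dots,3$ and each pair $a\ne b$ in $N_l$, update
$$w_{ab}\leftarrow\max\{w_{ab},\,w_{la}+w_{lb}\}.\tag{3}$$
When $l$ is processed, the weights $w_{la}$ are already final. Thus $w$ is the least solution of $w_e\ge1$ and $w_{ab}\ge w_{la}+w_{lb}$. Set
$$c^*=\min_{e\in\mathcal E}d_e^*/w_e.$$

These reversed triangle inequalities arise because a follower can be trapped between any two of its neighbors.

**Lemma 1.** Let $p_a,p_b:[0,T]\to\mathbb R^3$ be continuous, and let $\Sigma$ be a sphere with $p_a(0)$ inside and $p_b(0)$ outside. Let $\Gamma\subset[0,T]\times\mathbb R^3$ be the union of the graphs of $p_a$ and $p_b$ with the segment $\{T\}\times[p_a(T),p_b(T)]$. If $\psi:[0,T]\times\Sigma\to\mathbb R^3$ is continuous and $\psi(0,x)=x$, then the graph of some $\psi(\cdot,x)$ meets $\Gamma$.

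*Proof.* Otherwise the maps
$$x\mapsto\frac{\psi(t,x)-q}{\|\psi(t,x)-q\|},\qquad (t,q)\in\Gamma,$$
from $\Sigma$ to the unit sphere form a continuous family. Since $\Gamma$ is path connected, they all have the same degree. But the degree is 1 at $(0,p_a(0))$ and 0 at $(0,p_b(0))$. ∎

We also treat discontinuous laws when safety is required without an exceptional set. A *Krasovskii motion* of bounded Borel laws $u_l(p_1,\dots,p_l)$ is a solution of
$$\dot p_l\in\bigcap_{\tau>0}\overline{\mathrm{conv}}\ u_l\big(\mathbb B_\tau(p_1,\dots,p_l)\big),\qquad l=1,\dots,n,\tag{4}$$
where $\mathbb B_\tau$ denotes a ball of radius $\tau$. This is the usual model of vanishingly small measurement errors.

**Theorem 1.** Under Assumption 1, $c\le c^*$ in each of the following cases.

(a) A continuous hierarchical closed loop has clearance $c$.

(b) For some bounded Borel laws $u_l(p_1,\dots,p_l)$ and some $R$, every Krasovskii motion from every $R$-separated configuration satisfies (2), and from almost every such configuration some motion meets the objective.

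*Proof.* Put $R_l=2^{n-l+1}R$. Call $x$ *graded* if $\|x_i-x_j\|\ge R_j$ whenever $i<j$. Graded configurations are $R$-separated and form a set with nonempty interior. Any graded placement of the first $l$ agents extends to all agents, by placing the others far away.

Let $m_e$ be the infimum of $d_e(t)$ over all times and all motions with a graded start. Then $c\le m_e\le d_e^*$, since at least one such motion meets the objective. We claim that
$$m_{la}+m_{lb}\le m_{ab}\qquad(a\ne b\text{ in }N_l).\tag{5}$$
Given (5), minimality of $w$ yields $w_e\le m_e/c\le d_e^*/c$, which proves the theorem.

Fix $\tau>0$, a motion with a graded start, and a time $T$ with $d_{ab}(T)<m_{ab}+\tau$. Keep the motion of agents $1,\dots,l-1$. They start at mutual distances at least $2R_l$. Hence every point of the sphere $\Sigma$ of radius $R_l$ about $p_a(0)$ is a graded start for agent $l$, and $p_b(0)$ lies outside $\Sigma$.

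In case (a), Lemma 1 applied to $\Phi_l$ gives a motion of agent $l$ that starts on $\Sigma$ and whose graph meets $\Gamma$.

In case (b), mollify $x\mapsto u_l(p_1(t),\dots,p_{l-1}(t),x)$ at scales tending to zero. Each mollified field has a continuous flow, so Lemma 1 gives one of its trajectories from $\Sigma$ that meets $\Gamma$. These trajectories are uniformly Lipschitz, so a subsequence converges uniformly, with weakly convergent derivatives. By Mazur's lemma the limit solves (4) for agent $l$; this is the convergence theorem of [14, Sec. 1.4]. The limit starts on $\Sigma$ and meets the compact set $\Gamma$. It extends to all times and all agents, because the right-hand sides of (4) are bounded and upper semicontinuous with nonempty compact convex values.

In both cases, (2) prevents agent $l$ from meeting $a$ or $b$. Therefore $p_l(T)$ lies on the segment between them, and
$$m_{la}+m_{lb}\le d_{la}(T)+d_{lb}(T)=d_{ab}(T)<m_{ab}+\tau.$$
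Letting $\tau\to0$ proves (5). ∎

### B. The Best Possible Sensing Graph

The *depth* of an agent is the least number of edges on a directed path from it to agent 1. The depth $h$ of $\mathcal G$ is the largest depth of an agent. Let $P_0=0$, $P_1=1$ and $P_{k+1}=2P_k+P_{k-1}$, so that $P_k\sim(1+\sqrt2)^k/(2\sqrt2)$.

**Theorem 2.** Every graph of depth $h\ge2$ satisfying Assumption 1 has
$$w_{21}\ge2P_{h+1}-3.$$
For each $h\ge2$, equality holds for some such graph with $3h-1$ agents.

*Proof.* **A chain of triangles.** Let agent $l$ have depth $h$. If the largest member $k$ of a neighbor triple is at least 4, Assumption 1 puts the other two members in $N_k$. The triple thus arises from $N_k$ by replacing one vertex with $k$. Repeating this gives triangles
$$T_0=\{1,2,3\},\ T_1,\ \dots,\ T_M=N_l,$$
where $T_m$ arises from $T_{m-1}$ by replacing one vertex with an agent whose neighbor set is $T_{m-1}$. Put agents 1, 2, 3 in *slots* 1, 2, 3, and let each new vertex inherit the slot of the vertex it replaces. The successive slots form a word in the letters 1, 2, 3.

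The least depth in $T_m$ is nondecreasing and goes from 0 to $h-1$. By induction, the depths within $T_m$ differ by at most one. So whenever the least depth increases, it increases by one and all three depths become equal. The first increase occurs at the first letter 1. Each further increase requires all three slots to be replaced again. The word therefore contains a subsequence
$$1\,\pi_1\cdots\pi_{h-2},\tag{6}$$
where each block $\pi_k$ is a permutation of $123$.

**The weights along the chain.** Let $x^m\in\mathbb N^3$ list the weights of the edges of $T_m$, indexed by the opposite slot. Define
$$L_3(x,y,z)=(x+1,\ y+1,\ \max\{z,x+y\}),$$
and define $L_1,L_2$ by permuting coordinates. If the $m$th letter is $s$, then (3) gives, componentwise,
$$x^M\ge(2,2,2),\qquad x^{m-1}\ge L_sx^m,\qquad w_{21}\ge x_1^0+x_2^0.$$
Each $L_s$ is monotone and satisfies $L_sx\ge x$. Deleting letters can only lower the resulting bound, so it suffices to consider the word (6).

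Suppose that each entry of a vector is at least $A$ and each sum of two entries is at least $B$. Write it as $(x,y,z)$ in the order in which the maps of a block act. They give successively at least
$$(y+z,\ y+1,\ z+1),\qquad(y+z+1,\ y+2z+1,\ z+2),$$
$$(y+z+2,\ y+2z+2,\ 2y+3z+2)\ \ge\ (B+2,\ A+B+2,\ A+2B+2).\tag{7}$$
Thus a block replaces $(A,B)$ by $(B+2,\ A+2B+4)$, starting from $(2,4)$. In the variables $(A+1,B+3)$ this is the Pell map $(U,V)\mapsto(V,U+2V)$. The sum $A+B+4$ takes the values $10,24,\dots$, so it equals $2P_{h+1}$ after $h-2$ blocks. The remaining map $L_1$ gives $x_1^0\ge B$ and $x_2^0\ge A+1$. Hence
$$w_{21}\ge A+B+1=2P_{h+1}-3.$$

**Equality.** Take the graph consisting only of the chain with word $1\,(132)(231)(132)\cdots$, with $h-2$ blocks, and the final agent $l$. It has depth $h$ and $3h-1$ agents. The edge from a new vertex to the vertex it replaces lies in no neighbor set, so it has weight 1. The sweep therefore acts exactly by the maps $L_s$, starting from $(2,2,2)$.

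Each block acts first on a largest entry, which is at most the sum of the other two, and last on a smallest entry. So (7) holds with equality. After the blocks, slot 1 holds a largest entry and slot 2 a smallest one. The last two steps of the sweep then give $w_{21}=A+B+1$. ∎

**Remark 2.** Suppose all desired edges have length at most $\rho$ and some agent is to be placed at distance $D$ from the leader. Then $h\ge D/\rho$. By Theorems 1 and 2, continuous hierarchical control with clearance $c$ requires
$$D\le\rho\log_{1+\sqrt2}(\rho/c)+O(\rho).$$
With fixed robot size and sensing range, no graph under Assumption 1 lets such control reach arbitrarily wide formations.

## IV. Proposed Controllers

### A. Common Ingredients

Let $\sigma(x)=x/\sqrt{1+\|x\|^2}$, for scalars or vectors. Fix $\varepsilon\in(0,1)$, to be chosen below, and put $\theta=1+\varepsilon$. Let $\beta$ be smooth and nonincreasing, with $\beta=1$ on $[0,1]$ and $\beta=0$ on $[\theta,\infty)$. Both controllers use
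$$u_1=0,\qquad u_2=\sigma(d_{21}-d_{21}^*)\,\hat v_{21}.\tag{8}$$
Agents 1 and 2 then stay on a fixed line $\Lambda$, and $d_{21}\to d_{21}^*$ monotonically and exponentially.

For $l\ge4$ with neighbors $i<j<k$, define a goal point and an attraction term:
$$g_l=p_i+\kappa_1(p_j-p_i)+\kappa_2(p_k-p_i)+\kappa_3\frac{(p_j-p_i)\times(p_k-p_i)}{d_{ji}},\qquad
\alpha_l=\sigma\Big(\frac{g_l-p_l}{d_{ji}}\Big).\tag{9}$$
By Assumption 2, there are unique constants $\kappa_1,\kappa_2,\kappa_3$, depending on $l$, for which $g_l^*=p_l^*$. The term $\alpha_l$ is vision-based and has norm less than 1.

Convergence is proved by induction on $l$. Say that agents $1,\dots,l-1$ *settle* if they converge exponentially to their positions in a rotated and translated copy of $p^*$. We then choose the global frame so that this copy is $p^*$. For $l=3$, we also place $p_3^*$ in the half-plane bounded by $\Lambda$ that contains $p_3(0)$. By Fubini's theorem, it suffices to show that, for each settling motion of its predecessors, agent $l$ converges exponentially to $p_l^*$ from almost every $p_l(0)$. We use the following standard lemma, proved in the Appendix.

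**Lemma 2.** Let $f(t,x)$ be continuous and locally Lipschitz in $x$ on an open domain. Suppose that $f$ is $C^1$ in $x$ near $z$ for large $t$, and that $\partial_xf(t,x)\to J$ as $(t,x)\to(\infty,z)$.

(a) If $J$ is hyperbolic and not Hurwitz, the initial points of solutions of $\dot x=f(t,x)$ converging to $z$ form a null set.

(b) If $J$ is Hurwitz and $f(t,z)\to0$ exponentially, every solution converging to $z$ does so exponentially.

### B. A Continuous Law Attaining the Bound

Given $0<c<c^*$, choose $\varepsilon$ with $c\theta^{2n}<c^*$. For $(l,a)\in\mathcal E$, put $\delta_{la}=c\,\theta^{2(n-l)}w_{la}$. Then
$$c\le\delta_e<d_e^*/\theta,\qquad\theta^2(\delta_{la}+\delta_{lb})\le\delta_{ab}\quad(a\ne b\text{ in }N_l).\tag{10}$$
Consider the following condition, where $e$ ranges over the edges joining members of $N_l$:
$$\min_{e\subset N_l}\frac{d_e^*}{w_e}\le\frac{d_{la}^*}{w_{la}}\qquad\text{for all }l\ge3,\ a\in N_l.\tag{11}$$
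Since $w_{ab}>w_{la}$, it holds whenever the desired edge lengths are equal or sufficiently close to equal.

If (11) holds, let $S_l=\min_{e\subset N_l}d_e/\delta_e$. Otherwise, let $S_l$ be the minimum of this quantity and 1. In both cases
$$\theta S_l^*\delta_{la}<d_{la}^*.\tag{12}$$
In the first case, the left side is at most $\theta^{-1}w_{la}\min_{e\subset N_l}d_e^*/w_e$. In the second case, (12) follows from (10).

For agent 3, use the attraction term
$$\alpha_3=\frac12\sum_{a=1}^2\sigma\Big(\frac{d_{3a}}{d_{21}}-\frac{d_{3a}^*}{d_{21}^*}\Big)\hat v_{3a}.$$
The law is
$$u_l=\alpha_l-2l\sum_{a\in N_l}\beta\Big(\frac{d_{la}}{S_l\delta_{la}}\Big)\hat v_{la},\qquad l\ge3.\tag{13}$$
It uses only relative positions of neighbors in local frames. Under (11) it is unchanged by scaling, and hence vision-based.

**Theorem 3.** Under Assumptions 1 and 2, the law (8), (13) is bounded and locally Lipschitz on the set where all $d_e>0$. Every solution starting in this set exists for all time and satisfies
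$$d_e(t)\ge\mu\delta_e,\qquad\mu=\min\Big\{1,\ \min_{e'}\frac{d_{e'}(0)}{\delta_{e'}}\Big\}.$$
Almost every solution converges exponentially to a rotated and translated copy of $p^*$. Consequently, the supremal clearance of continuous hierarchical closed loops is exactly $c^*$. Under (11), vision-based laws approach this supremum.

*Proof.* **Safety.** By (10), the balls of radii $\theta S_l\delta_{la}$ about the neighbors of $l$ are disjoint. At most one term of the sum in (13) is therefore nonzero, and $\|u_l\|<2l+1$.

The distance bound holds for the edge $(2,1)$. Suppose it holds for all edges among agents $1,\dots,l-1$. Then $S_l\ge\mu$. Whenever $d_{la}\le\mu\delta_{la}$, the corresponding cutoff equals 1, so
$$\dot d_{la}=\hat v_{la}^\top(u_a-u_l)>2l-1-(2a+1)\ge0.$$
This proves the bound by induction. Together with the bounded speeds, it gives existence for all time.

**Reduction to critical points.** Let the predecessors of $l$ settle, and write $x=p_l$. For large $\|x\|$ the cutoffs vanish and $x^\top\dot x<0$. Thus $x$ eventually stays in a compact set that excludes the points $p_a^*$, $a\in N_l$. On this set
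$$\dot x=-\nabla V(x)+O(e^{-\lambda t})$$
for some $\lambda>0$, with the potentials $V$ given below. Integrating $\frac{d}{dt}V(x)$ gives $\int^\infty\|\nabla V(x)\|^2dt<\infty$. By uniform continuity, $\nabla V(x(t))\to0$. In each case below there are finitely many possible limit points, so $x$ converges to one of them.

**Agent 3.** Here $V=F_1(d_{31})+F_2(d_{32})$, where
$$F_a'(d)=f_a(d)=\frac12\sigma\Big(\frac{d-d_{3a}^*}{d_{21}^*}\Big)-6\beta\Big(\frac{d}{S_3^*\delta_{3a}}\Big).$$
We have $f_a'>0$, and $f_a(d_{3a}^*)=0$ by (12).

Since $u_3$ is a combination of the two bearings, an agent starting off $\Lambda$ stays in a fixed open half-plane. Its distance $y$ to $\Lambda$ obeys $\dot y=-\omega(t)y$, with
$$\omega=f_1/d_{31}+f_2/d_{32}+o(1).$$
The only critical point in the open half-plane is $p_3^*$. There the Hessian $\sum_af_a'\hat v_{3a}\hat v_{3a}^\top$ is positive definite on the plane.

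On $\Lambda$, the potential is strictly convex on each of three intervals, so it has at most three critical points. There are two cases.

- Between agents 1 and 2, a critical point has $f_1=f_2$. Both are negative, because $d_{31}+d_{32}=d_{21}^*<d_{31}^*+d_{32}^*$.
- Beyond agent 2, a critical point has $f_1=-f_2$. If $f_2\ge0$, then $d_{21}^*=d_{31}-d_{32}\le d_{31}^*-d_{32}^*$, contradicting the strict triangle inequality. So $f_2<0$, while $d_{32}<d_{31}$. The interval beyond agent 1 is symmetric.

In each case $f_1/d_{31}+f_2/d_{32}<0$. Convergence to such a point would make $y>0$ eventually increasing, which is impossible. Hence $x\to p_3^*$, exponentially by Lemma 2(b) in the plane.

**Agents $l\ge4$.** Put $g=p_l^*$ and $L=d_{ji}^*$. Then
$$V(x)=\sqrt{L^2+\|x-g\|^2}+\sum_{a\in N_l}U_a(\|x-p_a^*\|),\qquad U_a'(r)=-2l\,\beta\Big(\frac r{S_l^*\delta_{la}}\Big).$$
The three repulsion balls are disjoint, and by (12) their closures exclude $g$. Outside them, $g$ is the only critical point, with Hessian $I/L$.

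At a critical point in the ball about $p_a^*$, the vector $x-g$ is a positive multiple of $x-p_a^*$. Since $r=\|x-p_a^*\|<d_{la}^*$, the point lies directly behind $p_a^*$ as seen from $g$, and
$$\sigma\big((r+d_{la}^*)/L\big)=-U_a'(r).$$
The left side is strictly increasing and the right side is nonincreasing, so there is at most one solution. The Hessian there has one positive radial eigenvalue, and the double eigenvalue
$$\sigma\big((r+d_{la}^*)/L\big)\Big(\frac1{r+d_{la}^*}-\frac1r\Big)<0.$$
Lemma 2 completes the induction.

Finally, $R=\max_ed_e^*$ gives $\mu=1$, so the law has clearance $c$. Theorem 1 gives the matching bound. ∎

### C. A Discontinuous Vision-Based Law with Full Clearance

The proof of Theorem 1 traps a follower in the convex hull of its neighbors. With three neighbors in 3D, this hull has zero volume. We now make it a repelling discontinuity.

For $l\ge3$, let $\Delta_l=\mathrm{conv}\{p_a:a\in N_l\}$. Define the closed null set
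$$\mathcal C=\{p:\ p_1,p_2,p_3\text{ are collinear, or }p_l\in\Delta_l\text{ for some }l\ge4\}.$$
Off $\mathcal C$, let $g_3$ be the point of agent 3's half-plane at distances $d_{3a}^*d_{21}/d_{21}^*$ from $p_a$, $a=1,2$. In this subsection, $\alpha_3$ is given by the second formula of (9), with $(i,j)=(1,2)$.

Let $r_l=\mathrm{dist}(p_l,\Delta_l)$, and let $\nu_l$ be the unit vector from the nearest point of $\Delta_l$ to $p_l$. By convexity,
$$\nu_l^\top(p_l-y)\ge r_l\qquad\text{for all }y\in\Delta_l.\tag{14}$$
The controller uses two repulsion directions.

The first is a Lipschitz substitute for $\nu_l$. Let $\lambda$ minimize
$$\Big\|p_l-\sum_{a\in N_l}\lambda_ap_a\Big\|^2+(\varepsilon r_l/4)^2\|\lambda\|^2$$
over the probability simplex, and let $\hat\nu_l$ be the unit vector from $\sum_a\lambda_ap_a$ to $p_l$. The problem is strongly convex on a fixed set, so $\hat\nu_l$ is locally Lipschitz off $\mathcal C$. Its minimum is at most $r_l^2(1+\varepsilon^2/16)$. By (14), the tangent of the angle between $\hat\nu_l$ and $\nu_l$ is then at most $\varepsilon/4$, so
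$$\|\hat\nu_l-\nu_l\|\le\varepsilon/4.\tag{15}$$

For the second, let $o_l^*$ be the point of $\Delta_l^*$ nearest to $p_l^*$. Let $o_l\in\Delta_l$ have the same barycentric coordinates, and put $\hat m_l=(p_l-o_l)/\|p_l-o_l\|$.

Define
$$s_l=\min_{e\subset N_l}\frac{d_e}{d_e^*},\qquad q_{la}=\frac{d_{la}}{s_ld_{la}^*},$$
$$B_l=\sum_{a\in N_l}\beta(\theta^2q_{la}),\qquad\chi_l=\beta\Big(\min\Big\{\theta^6\min_aq_{la},\ \frac{r_l}{\varepsilon d_{ji}}\Big\}\Big).$$
The law is
$$u_l=\alpha_l+\frac9\varepsilon B_l\,\hat m_l+M_l\,\chi_l\,\hat\nu_l\quad(l\ge3),\qquad M_l=(28/\varepsilon)^{l-1}.\tag{16}$$
Every term commutes with rotations and is unchanged by scaling, so the law is vision-based. The last term provides safety. The middle term eventually switches the last one off, without obstructing the approach to the goal.

Given $\gamma\in(0,1)$, choose $\varepsilon$ so small that $\theta^{-7n}\ge1-\gamma$ and, for every $l\ge3$:

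- **(E1)** $\|o_l^*-p_a^*\|<\theta^{-8}d_{la}^*$ for all $a\in N_l$.
- **(E2)** Every $x$ with $\mathrm{dist}(x,\Delta_l^*)\le2\varepsilon d_{ji}^*$ satisfies $\|x-p_a^*\|<\theta^{-4}d_{la}^*$ for some $a\in N_l$.

This is possible because $p_l^*\notin\Delta_l^*$. For (E1), the nearest point satisfies $\|o_l^*-p_a^*\|^2\le d_{la}^{*2}-r_l^{*2}$. For (E2), each $y=\sum_a\lambda_ap_a^*\in\Delta_l^*$ satisfies
$$\sum_a\lambda_a\big(d_{la}^{*2}-\|y-p_a^*\|^2\big)=\|p_l^*-y\|^2>0.$$
Thus the open balls of radii $d_{la}^*$ about the points $p_a^*$ cover the compact set $\Delta_l^*$.

**Theorem 4.** Under Assumptions 1 and 2, the vision-based law (8), (16) is bounded and locally Lipschitz off $\mathcal C$. Every solution starting off $\mathcal C$ exists for all time, stays off $\mathcal C$, and satisfies
$$\frac{d_e(t)}{d_e^*}\ge(1-\gamma)\min\Big\{1,\ \min_{e'}\frac{d_{e'}(0)}{d_{e'}^*}\Big\}\qquad\text{for all }e\in\mathcal E,\ t\ge0.\tag{17}$$
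Almost every solution converges exponentially to a rotated and translated copy of $p^*$. In particular, the law has clearance $(1-\gamma)\min_ed_e^*$.

*Proof.* Derivatives of nonsmooth quantities below are lower right Dini derivatives.

**Step 1: Safety.** The first two terms of (16) have total norm at most $28/\varepsilon\le M_{l-1}$. Hence $\|u_l\|\le2M_l$, and the largest speed $v(t)$ among the neighbors of $l$ is at most $2M_{l-1}$.

We have $r_l(t')\ge\min_a\nu_l(t)^\top(p_l(t')-p_a(t'))$, with equality at $t'=t$. Therefore $\dot r_l\ge\nu_l^\top u_l-v$. For $a\in N_l$, introduce the barrier
$$D_a=d_{la}+\varepsilon r_l,\qquad d_{la}\le D_a\le\theta d_{la}.$$
With $G_a=-\hat v_{la}+\varepsilon\nu_l$, we obtain
$$\dot D_a\ge G_a^\top u_l-2v,\qquad\|G_a\|\le2,\qquad G_a^\top\hat\nu_l\ge\varepsilon/2.\tag{18}$$
The last inequality follows from (15), since (14) gives $G_a^\top\nu_l\ge\varepsilon$. Whenever $\chi_l=1$, it follows that
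$$\dot D_a\ge\tfrac\varepsilon2M_l-6M_{l-1}=8M_{l-1},\qquad\dot r_l\ge\tfrac34M_l-3M_{l-1}>0.\tag{19}$$

Let $\mu_2$ be the minimum on the right side of (17), and put $\mu_l=\theta^{-7}\mu_{l-1}$. Suppose all edges among agents $1,\dots,l-1$ satisfy $d_e\ge\mu_{l-1}d_e^*$ at all times. This holds for $l=3$. Then $s_l\ge\mu_{l-1}$.

If $D_a\le\theta^{-6}\mu_{l-1}d_{la}^*$, then $\chi_l=1$ and $D_a$ increases by (19). Since $D_a$ starts above this level, it never falls below it. Thus $d_{la}\ge D_a/\theta\ge\mu_ld_{la}^*$, which proves (17) by induction.

In the same way, $r_l\ge\min\{r_l(0),\ \varepsilon\inf_td_{ji}(t)\}>0$. Agent 3 moves in a fixed plane through $\Lambda$. Both of its repulsion directions point away from $\Lambda$. So does $\alpha_3$ whenever $p_3$ is closer to $\Lambda$ than $g_3$ is. Its distance to $\Lambda$ is therefore bounded below. Solutions thus stay off $\mathcal C$ and exist for all time.

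**Step 2: The last term of (16) switches off.** Let the predecessors of $l$ settle. By (E2), all cutoffs vanish near $p^*$, and the law vanishes at $p^*$. Hence $v(t)\to0$. For large $t$, we also have $\theta^{-1}\le s_l\le\theta$ and $\|o_l-p_a\|\le\theta^{-8}d_{la}^*$.

Let $H=\min_aD_a/d_{la}^*$. Suppose $H\le\theta^{-3}$, and let $a$ be any index attaining the minimum. If $\chi_l=1$, then (19) applies. If $\chi_l<1$, then $d_{la}\ge\theta^{-7}d_{la}^*\ge\theta\|o_l-p_a\|$, so
$$-\hat v_{la}^\top\hat m_l\ge\frac{d_{la}-\|o_l-p_a\|}{d_{la}+\|o_l-p_a\|}\ge\frac{\theta-1}{\theta+1}\ge\frac\varepsilon3.$$
Moreover, $\nu_l^\top\hat m_l\ge0$ by (14), and $B_l\ge1$ because $q_{la}\le\theta^{-2}$. By (18),
$$\dot D_a\ge-2+3-2v(t).$$

So for large $t$, the function $H$ grows at a rate bounded below whenever $H\le\theta^{-3}$. After a finite time, $H\ge\theta^{-3}$ holds permanently. Then $d_{la}\ge\theta^{-4}d_{la}^*$ and $\theta^6q_{la}\ge\theta$ for all $a$. By (E2) and compactness, also $r_l\ge\theta\varepsilon d_{ji}$ for large $t$. Hence eventually $\chi_l=0$.

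**Step 3: Convergence.** Write $x=p_l$, $o=o_l^*$, $L=d_{ji}^*$ and $p_l^*=o+\rho^*\hat g$, with $\rho^*>0$ and $\|\hat g\|=1$. The trajectory is bounded, since only $\alpha_l$ acts far from the neighbors. By Step 1 it eventually stays away from $o$. Writing $x=o+\rho\hat m$ with $\|\hat m\|=1$, we get
$$\dot x=\sigma\Big(\frac{p_l^*-x}L\Big)+\frac9\varepsilon B(x)\,\hat m+O(e^{-\lambda t}),\qquad B(x)=\sum_a\beta\Big(\frac{\theta^2\|x-p_a^*\|}{d_{la}^*}\Big),$$
for some $\lambda>0$. The middle term is radial. With $\zeta=\hat g^\top\hat m$, it follows that
$$\dot{\hat m}=\omega(x)(\hat g-\zeta\hat m)+O(e^{-\lambda t}),\qquad\omega(x)=\frac{\rho^*}{\rho\sqrt{L^2+\|p_l^*-x\|^2}}.\tag{20}$$
Hence $\dot\zeta=\omega(1-\zeta^2)+O(e^{-\lambda t})$, with $\omega$ bounded below by a positive constant. So $\zeta$ converges and $1-\zeta^2$ is integrable, which gives $\hat m\to\pm\hat g$. Consequently,
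$$\dot\rho=\phi_\pm(\rho)+o(1),\qquad\phi_\pm(\rho)=\sigma\Big(\frac{\pm\rho^*-\rho}L\Big)+\frac9\varepsilon B(o\pm\rho\hat g).$$

By (E1), each cutoff in $B$ equals 1 near $o$. Distances are convex along rays, so $B$ is nonincreasing along every ray from $o$. Thus $\phi_\pm'<0$. Also, $\phi_\pm$ is positive at 0 and negative for large $\rho$. It therefore has a unique zero, to which $\rho$ converges.

For the plus sign, the limit of $x$ is $p_l^*$. The Jacobian there is $-I/L$, and Lemma 2(b) gives exponential convergence.

The minus sign is impossible for agent 3, which stays in the half-plane of $p_3^*$. For $l\ge4$, call the corresponding limit $z$. There $9B(z)/\varepsilon<1$, so $\|z-p_a^*\|>\theta^{-2}d_{la}^*$ for all $a$. By (E2), $\chi_l$ vanishes near $z$ for large $t$, and the field is smooth in $x$ there. By (20), the limiting Jacobian is block triangular in the coordinates $(\hat m,\rho)$. Its eigenvalues are $\omega(z)>0$, twice, and $\phi_-'<0$. By Lemma 2(a), only a null set of initial positions leads to $z$. This completes the induction. ∎

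**Remark 3.** Some exceptional set is unavoidable. Set $u_l=0$ wherever its formula is undefined. If $(1-\gamma)\min_ed_e^*>c^*$, Theorem 1(b) yields Krasovskii motions from arbitrarily separated configurations that violate this clearance. By Theorem 4, those that are $\max_e d_e^*$-separated at the start all begin on $\mathcal C$.

## V. Examples

**The octahedron of [5].** The six-agent graph simulated in [5] has $N_l=\{l-3,l-2,l-1\}$ for $l\ge4$. The sweep (3) gives
$$w_{21}=12,\quad w_{32}=7,\quad w_{31}=5,\quad w_{43}=4,\quad w_{42}=3,\quad w_{54}=w_{53}=2,$$
and all other weights are 1. For the unit regular octahedron with diagonals $(3,2)$ and $(6,4)$, condition (11) holds and $c^*=1/12$. The supremal clearance is therefore $1/12$ for continuous hierarchical control, and 1 for the laws (16).

For the same graph on $n$ agents, downward induction in (3) gives $w_{l,l-1}=F_{n-l+3}-1$ and $w_{l,l-2}=F_{n-l+2}$, where $F_k$ are the Fibonacci numbers. With 20 agents and unit desired edges, the two clearances are $1/10945$ and 1.

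**A jump alone is not enough.** In the law of [5], take $N_4=\{1,2,3\}$, $N_5=\{1,2,4\}$ and unit gains. Start agents 1, 2, 3 at their desired positions. Let agents 4 and 5 have the same desired coordinates $(\xi^*,\eta^*)$, describing a circle of radius 1 about $\Lambda$, and start both on this circle.

They stay on the circle. Since $\varphi_5$ is measured from agent 4, their dihedral errors satisfy
$$\dot e_{\varphi_4}=-e_{\varphi_4},\qquad\dot e_{\varphi_5}=-e_{\varphi_5}+e_{\varphi_4}.$$
Choose $\varphi_4^*=2\pi/3$ and $\varphi_4(0)=\varphi_5(0)=\varphi_5^*=\pi/6$. Then
$$\varphi_5(t)=\frac\pi6-\frac\pi2te^{-t},$$
which reaches zero before $t=1$. At that time the neighbors 4 and 5 collide. Thus the non-collision assertion of [5, Theorem 1] can fail for a follower's third neighbor.

## VI. Conclusion

We determined the supremal neighbor clearance of nondegenerate triangulated leader-follower formations in 3D. For continuous hierarchical control it is $\min_ed_e^*/w_e$, which is exponentially small in the depth, relative to $d_{21}^*$, on every admissible graph. With a repelling discontinuity on a null set it is $\min_ed_e^*$, and the sensors of [5] suffice.

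The first result is a worst-case statement. The unsafe initial configurations of a continuous law form an open set, but we do not bound its measure from below. Hybrid laws, cyclic sensing and collisions between non-neighbors are not covered. It remains open whether continuous vision-based laws approach $c^*$ when (11) fails, and whether Theorem 4 holds with gains polynomial in $n$.

## Appendix: Proof of Lemma 2

Solve a Lyapunov equation on each of the stable and unstable subspaces of $J$. This gives a symmetric matrix $Q$ with $J^\top Q+QJ\prec0$, positive definite on the stable subspace and negative definite on the unstable one. Choose a ball $\mathcal U$ about $z$, a time $T_0$ and a constant $\kappa>0$ such that
$$(\partial_xf)^\top Q+Q\,\partial_xf\preceq-\kappa I\qquad\text{on }[T_0,\infty)\times\mathcal U.$$

(a) For an integer $T\ge T_0$, let $Z_T$ be the Borel set of positions at time $T$ whose solutions then stay in $\mathcal U$ and converge to $z$. Let $y$ be the difference of two such solutions. By the mean value formula, $y^\top Qy$ is nonincreasing. It tends to zero, so $y(T)^\top Qy(T)\ge0$.

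Hence $Z_T$ meets each line parallel to a fixed unstable direction at most once, and it is null by Fubini's theorem. The backward flow from time $T$ to time 0 is locally Lipschitz where defined, so it preserves null sets. Taking the union over $T$ proves (a).

(b) Now $Q\succ0$. For $y=x-z$ and large $t$,
$$\frac d{dt}\,y^\top Qy\le-\kappa\|y\|^2+2\|Q\|\,\|y\|\,\|f(t,z)\|.$$
Since $f(t,z)$ decays exponentially, so does $y$. ∎
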